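\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{itheorem}{Informal Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf Coordinate Updates of Nonexpansive Maps in Markovian Order:\\ A Sharp Step-Size Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

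\begin{abstract}
Large primal-dual and operator-splitting methods are often run by updating one block of a nonexpansive map at a time. If the blocks are drawn independently, every constant step size below one gives convergence. For the cyclic and shuffled orders preferred in practice, Chow, Wu and Yin proved convergence with vanishing step sizes, leaving undecided whether the decay is needed. We settle this question. In Hilbert space, nonincreasing step sizes guarantee convergence in these orders if and only if $\sum\alpha_k=\infty$ and $\sum\alpha_k^3<\infty$. Already in $\R^4$, a single map defeats every constant step size in $(0,1]$. The optimal worst-case squared residual after $N$ updates is $\Theta(N^{-2/3})$, against $\cO(1/N)$ for independent sampling.

These results follow from theorems on orders generated by a possibly periodic Markov chain. Among all orders generated by a finite irreducible chain, only independent sampling always admits a constant step size. The method comes from Haque and Maguluri, who treat a cyclic order as periodic Markovian noise and control it with the Poisson equation. We use that equation to compute the second-order effect of the order, and then build maps that turn this effect into divergence.
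\end{abstract}

\section{Introduction}
Many algorithms for convex optimization and saddle-point problems, including Douglas--Rachford splitting and primal-dual methods, compute a fixed point of a nonexpansive map $T$ \cite{bc}. When the variable is large, one splits it into blocks and moves a single block of $x$ a fraction $\alpha_k$ of the way toward the same block of $Tx$. With independently sampled blocks, this converges for every constant $\alpha_k\equiv\alpha\in(0,1)$ \cite{ibch,cp}.

Implementations often sweep through the blocks in a fixed or reshuffled order instead, and Chow, Wu and Yin \cite{cwy} found both orders to be faster overall than independent sampling in their experiments. They proved convergence for step sizes of order $k^{-1/2}$. Their theorem for constant step sizes needs a strong monotonicity condition, which general convex problems lack. This leaves a basic question. Does a small enough constant step size always work, and if not, how fast must the step size decay?

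Haque and Maguluri \cite{hm} supply a way to approach it. They regard a cyclic order as a periodic Markov chain, and they use the Poisson equation, which needs no mixing, to carry a Lyapunov analysis from independent noise to Markovian noise. Their theorem assumes a strict negative drift, and under it the dependence in the noise affects only constants. A nonexpansive map has no such drift. We show that dependence then changes both the admissible step sizes and the rate.

Our contributions are the following.

\noindent\textbf{Exact Step-Size Conditions for Markovian Orders:} We determine when the iteration converges for every nonexpansive map with a fixed point.
\begin{itheorem}
Let the order of the blocks be generated by a finite irreducible Markov chain. Every problem admits a convergent constant step size if and only if the blocks are i.i.d. If the summed autocorrelation of the order is nonzero, then nonincreasing step sizes work for every problem if and only if $\sum\alpha_k=\infty$ and $\sum\alpha_k^3<\infty$.
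\end{itheorem}

\noindent\textbf{Methodological Contribution:} The Poisson equation splits the noise into a martingale and a term of order $\alpha_k^2$. Upper bounds need only the size of that term. We solve a second Poisson equation to find its mean, and construct maps in which this mean either amplifies a slow rotation or pushes the iterates indefinitely along the set of fixed points. The resulting counterexamples hold almost surely, which is stronger than divergence of moments.

\noindent\textbf{Performance of Cyclic and Shuffled Sweeps:} For $\alpha_k=\alpha(k+1)^{-\xi}$, convergence is guaranteed exactly when $1/3<\xi\le1$, and the best worst-case squared residual is of order $N^{-2/3}$. Reshuffling, reversing every other sweep, or using any other periodic pattern changes neither exponent.

\noindent\textbf{Performance of Random-Walk Updates:} If the active block itself follows a Markov chain, the same exponents hold for every irreducible chain other than independent sampling, however fast it mixes.

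\section{Related Work}
\noindent\textbf{Randomized Coordinate Updates:} Almost sure convergence under independent sampling is due to \cite{ibch,cp}, and \cite{arock} allows delays. We borrow the weighted norm of \cite{ibch,cp}. Their proofs use the fact that the law of the next block does not depend on the past. Theorem \ref{thm:const} shows that their conclusion needs this too.

\noindent\textbf{Cyclic Coordinate Updates:} The closest work is \cite{cwy}, whose step-size rule was relaxed to summability conditions in \cite{px}. A cubic error term already appears in these analyses, so we do not claim the role of $\sum\alpha_k^3<\infty$ as a sufficient condition for sweeps. We know of no earlier proof that it is necessary, and of no matching lower bound on the rate. Constant steps are available for other deterministic schemes, which add extrapolation \cite{coder} or reuse stored evaluations \cite{cg}. For smooth minimization, descent of the objective permits constant steps in cyclic \cite{bt} and Markovian \cite{mcbcd} order.

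\noindent\textbf{Divergence of Gauss--Seidel Schemes:} Three-block ADMM can diverge \cite{chyy}, while random permutations restore convergence in expectation on linear systems \cite{sly}. That is a different iteration. In our setting random permutations do not help.

\noindent\textbf{Poisson Equation for Markov Chains:} Its use in stochastic approximation is classical \cite{bmp}. Its application to cyclic block updates is from \cite{hm}, where the link between cyclic orders and periodic chains is credited to Zaiwei Chen. Nonexpansive iterations with Markovian noise are studied in \cite{bz}, for general norms and persistent noise, with square-summable steps. In contractive problems, correlation between the iterate and the noise causes a bias proportional to the step size \cite{hcx}. Our counterexamples are driven by the same correlation.

\section{Problem Setting and Main Result}\label{sec:main}
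Let $\cH=\cH_1\oplus\dots\oplus\cH_m$ be a real separable Hilbert space, and let $P_i$ be the orthogonal projection onto $\cH_i$. A \emph{problem} is a nonexpansive map $T:\cH\to\cH$ that has a fixed point. Write $S=I-T$. Nonexpansiveness is equivalent to
\begin{equation}\label{eq:coco}
\langle Sx-Sx',x-x'\rangle\ge\tfrac12\|Sx-Sx'\|^2\qquad\text{for all }x,x'.
\end{equation}
An \emph{order} consists of a Markov chain $\{Y_k\}$ on a space $\cY$, with kernel $Q$, and a label map $\iota:\cY\to[m]=\{1,\dots,m\}$. With $i_k=\iota(Y_k)$, the algorithm is
\begin{equation}\label{eq:alg}
x_{k+1}=x_k-\alpha_kP_{i_k}Sx_k .
\end{equation}

\begin{assumption}\label{as:step}
The step sizes are deterministic, and $1\ge\alpha_0\ge\alpha_1\ge\dots>0$.
\end{assumption}

\begin{assumption}\label{as:poisson}
There are a positive probability vector $(p_i)$ and measurable functions $g_i:\cY\to\R$ with
\begin{equation}\label{eq:poisson}
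g_i(y)-Qg_i(y)=\mathbf 1\{\iota(y)=i\}/p_i-1 ,\qquad i\in[m].
\end{equation}
The function $A(y)=\max_i\max\{|g_i(y)|,1/p_i\}$ satisfies $\sup_k\E[A(Y_k)^3]<\infty$.
\end{assumption}
\begin{remark}
As in \cite{hm}, the chain may be periodic and the Poisson solution may be unbounded. We write $\|x\|_p^2=\sum_i\|P_ix\|^2/p_i$, so that $\|x\|\le\|x\|_p$.
\end{remark}

The lower bounds concern finite chains, and they hold for every initial state.
\begin{assumption}\label{as:finite}
The set $\cY$ is finite, $Q$ is irreducible with stationary law $\mu$, and $\iota$ is onto.
\end{assumption}
In this case each $\phi:\cY\to\C$ with $\mu(\phi)=0$ has a unique $\hat\phi$ with $\hat\phi-Q\hat\phi=\phi$ and $\mu(\hat\phi)=0$. Hence Assumption \ref{as:poisson} holds with $p_i=\mu(\iota=i)$ and bounded $A$. Call $h:[m]\to\C$ \emph{centered} if $\sum_ip_ih(i)=0$, and identify $h$ with $h\circ\iota$. For centered $h,h'$, define
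\begin{equation}\label{eq:Gamma}
\Gamma(h,h')=\mu\big((Q\hat h)\,\overline{h'}\big)=\sum_{n\ge1}\E_\mu\big[h(i_n)\overline{h'(i_0)}\big],
\end{equation}
where the series is summed in the Ces\`aro sense. The order is \emph{independent} if $\{i_k\}$ is i.i.d.\ when $Y_0\sim\mu$. It is \emph{colored} if $\Gamma$ is not identically zero. A colored order is not independent. Sections \ref{sec:sweeps} and \ref{sec:walk} show that the usual dependent orders are colored.

The three theorems below are proved in Appendix \ref{app:main}.

\subsection{Diminishing Step Sizes}
\begin{theorem}\label{thm:dim}
Let Assumption \ref{as:step} hold, and consider the condition
\begin{equation}\label{eq:cubic}
\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^3<\infty .
\end{equation}
\begin{enumerate}[(a)]
\item Under Assumption \ref{as:poisson} and \eqref{eq:cubic}, for every problem and every $x_0$, almost surely $\|Sx_k\|\to0$ and $x_k$ converges weakly to a fixed point.
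\item Under Assumption \ref{as:finite}, for a colored order, \eqref{eq:cubic} is necessary for the conclusion of (a). In particular, if $\sum\alpha_k^3=\infty$, there are a problem with infinite-dimensional blocks and an $x_0$ such that $\sup_k\|x_k\|=\infty$ almost surely.
\item For an order as in (b), there is one problem with $\cH_i=\R^2$ that has the following property. If $\alpha_k=\alpha(k+1)^{-\xi}$ with $0\le\xi<1/4$, then from some $x_0$ we have $\|Sx_k\|\to\infty$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\subsection{Constant Step Sizes}
\begin{theorem}\label{thm:const}
Let Assumption \ref{as:finite} hold and let $\alpha_k\equiv\alpha$. If the order is independent, the conclusion of Theorem \ref{thm:dim}(a) holds for every $\alpha\in(0,1)$. Otherwise, let $r\ge1$ be least such that $i_0,\dots,i_r$ are dependent under $\mu$, and take $\cH_i=\R^{2r}$. Then:
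\begin{enumerate}[(a)]
\item There are one problem and one $x_0$ such that, for every $\alpha\in(0,1]$, almost surely $\|Sx_k\|\not\to0$.
\item For every $\alpha\in(0,1]$, there are a linear problem and an $x_0$ such that $\liminf_k k^{-1}\log\|Sx_k\|>0$ almost surely.
\end{enumerate}
\end{theorem}
\begin{remark}
The independent case is the known result of \cite{ibch,cp}. Part (a) rules out even a constant step size tuned to the problem and to the starting point.
\end{remark}

\subsection{Finite-Time Bounds}
\begin{theorem}\label{thm:rate}
\begin{enumerate}[(a)]
\item Let Assumption \ref{as:poisson} hold with $A\le\bar A$, and let $\alpha_k\equiv\alpha\le1/(8\bar A)$. For every problem and every fixed point $x^*$,
\[
\frac1N\sum_{k<N}\E\|Sx_k\|^2\le\frac{3\exp(324\bar A^2\alpha^3N)}{\alpha N}\|x_0-x^*\|_p^2 .
\]
For $\alpha=N^{-1/3}/(8\bar A)$, the right side is at most $48\bar A\|x_0-x^*\|_p^2N^{-2/3}$.
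\item Let Assumption \ref{as:finite} hold and let the order be colored. There is $c>0$, depending only on the order, with the following property. For each $N\ge1$ there are a linear problem with $\cH_i=\R^2$ and a unit vector $x_0$ such that, for all step sizes satisfying Assumption \ref{as:step},
\[
\mathbb P\Big(\min_{k\le N}\|Sx_k\|^2\ge cN^{-2/3}\Big)\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}
\begin{remark}
For i.i.d.\ blocks and $\alpha=1/2$, the average in (a) is at most $4\|x_0-x^*\|_p^2/N$, by \eqref{eq:iid} below. Thus dependence costs a power of $N$.
\end{remark}

\subsection{A Divergent Douglas--Rachford Iteration in Three Dimensions}
The mechanism can be seen by hand, with scalar blocks. For subspaces $U,V$ with reflections $R_U,R_V$, the Douglas--Rachford map is $T=(I+R_VR_U)/2$.

\begin{proposition}
For every $\alpha>0$ there are a plane $U$ and a line $V$ in $\R^3$ such that cyclic updates of the three coordinates of $T$, with step size $\alpha$, diverge exponentially from almost every $x_0$.
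\end{proposition}
\begin{proof}
Let $w=(1,1,1)$. Let $U$ contain $w$, and let $V\subset w^\perp$ make a signed angle $\theta$ with $U\cap w^\perp$. Then $Tw=0$, and on $w^\perp$ the map $T$ is $\cos\theta$ times a rotation by $\theta$. So $S$ is circulant: $(Sx)_i=s_0x_i+s_1x_{i+1}+s_2x_{i+2}$. Put $s(\zeta)=s_0+s_1\zeta+s_2\zeta^2$ and $\varpi=e^{2\pi\ii/3}$, where $\ii$ is the imaginary unit. With a suitable orientation, $s(1)=1$ and $s(\varpi)=1-e^{-\ii\theta}\cos\theta$.

The successive coordinate values satisfy $y_{k+3}=y_k-\alpha(s_0y_k+s_1y_{k+1}+s_2y_{k+2})$, with characteristic polynomial $\Pi(\zeta)=\zeta^3-1+\alpha s(\zeta)$. At $\theta=0$ we have $s(\zeta)=(1+\zeta+\zeta^2)/3$. Then $\varpi$ is a simple root, with $\Delta=\varpi\Pi'(\varpi)=3-\alpha/2-\ii\alpha\sqrt3/6$. Its continuation $\zeta(\theta)$ satisfies
\[
\frac{d}{d\theta}\log|\zeta(\theta)|\Big|_{\theta=0}=\re\frac{-\ii\alpha}{\Delta}=\frac{\sqrt3\,\alpha^2}{6|\Delta|^2}>0 .
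\]
Hence a root lies outside the unit circle for small $\theta>0$.
\end{proof}
\begin{remark}
Per update, the order amplifies the rotation by about $\alpha^2\theta$, while the map damps it by about $\alpha\theta^2$. The difference is largest for $\theta$ of order $\alpha$, where it is of order $\alpha^3$. This explains the exponent in \eqref{eq:cubic}.
\end{remark}

\section{Application to Cyclic and Shuffled Sweeps}\label{sec:sweeps}
Let $m\ge2$. A \emph{periodic order} repeats a finite word that contains every block. Its chain is the position in the word, and the cyclic order is the word $1,\dots,m$. \emph{Random reshuffling} draws a fresh uniform permutation for each sweep. Its chain is the current permutation together with the position in it. Both satisfy Assumption \ref{as:finite}.

\subsection{Properties of Sweeps}
\begin{proposition}\label{prop:sweeps}
\begin{enumerate}[(a)]
\item Every periodic order is colored, and so is random reshuffling. The cyclic order and random reshuffling have $r=1$ in Theorem \ref{thm:const}.
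\item Every deterministic concatenation of permutations of $[m]$ satisfies Assumption \ref{as:poisson} with $p_i=1/m$ and $A\equiv m$.
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:apps}.

\subsection{Step Sizes and Finite Sample Bounds for Sweeps}
Theorems \ref{thm:dim}--\ref{thm:rate} now answer the question in the introduction.
\begin{corollary}\label{cor:sweeps}
Consider the cyclic order or random reshuffling, under Assumption \ref{as:step}.
\begin{enumerate}[(a)]
\item The iterates converge weakly to a fixed point almost surely, for all problems and starting points, if and only if \eqref{eq:cubic} holds.
\item For one problem on $\R^{2m}$ and one starting point, every constant step size fails almost surely.
\item For fixed $m$ and $\|x_0-x^*\|\le1$, the worst case of $\E\min_{k\le N}\|Sx_k\|^2$, minimized over the step sizes, is $\Theta(N^{-2/3})$.
\end{enumerate}
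Parts (a) and (c) hold for every periodic order.
\end{corollary}
\begin{remark}
On the problem in (b), sampling with replacement converges for every $\alpha\in(0,1)$, and sampling without replacement converges for none.
\end{remark}

\section{Application to Random-Walk Updates}\label{sec:walk}
Suppose that the blocks sit at the nodes of a network, and that the node holding a token updates its block and passes the token on. Then $\cY=[m]$ and $\iota$ is the identity.
\begin{corollary}\label{cor:walk}
Let $Q$ be irreducible on $[m]$. If all rows of $Q$ are equal, every constant step size in $(0,1)$ works for every problem. Otherwise, statements (a)--(c) of Corollary \ref{cor:sweeps} hold for this order, with constants depending on $Q$.
\end{corollary}
The proof is in Appendix \ref{app:apps}. The second case covers every walk on a graph that is not complete.

\section{Conclusion}
Treating an update order as Markovian noise gives exact step-size conditions for coordinate updates of nonexpansive maps. A general guarantee for constant steps requires independence. For colored orders, cube summability is the threshold and $N^{-2/3}$ is the optimal rate for the squared residual.

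Two refinements remain open. In a fixed finite dimension, Theorem \ref{thm:dim} does not decide the asymptotic behavior for $1/4\le\xi\le1/3$. For orders with a hidden state that are neither independent nor colored, constant steps fail and \eqref{eq:cubic} suffices, but we have not located the threshold between them.

\appendix
\section{Proof of the Main Theorems}\label{app:main}
\textbf{Common Notation:} Write $\E_k$ for expectation given $Y_0,\dots,Y_k$. A sequence is \emph{predictable} if its $k$th term is a function of $Y_0,\dots,Y_{k-1}$, as $x_k$ is. We use three standard results.
\begin{enumerate}[(F1)]
\item If nonnegative adapted sequences satisfy $\E_k\Psi_{k+1}\le(1+\delta_k)\Psi_k-\gamma_k$ and $\sum\delta_k<\infty$ a.s., then a.s.\ $\Psi_k$ converges to a finite limit and $\sum\gamma_k<\infty$ \cite{rs}.
\item If $Sx_k\to0$, every weak cluster point of $x_k$ is a fixed point. If, in addition, the distance from $x_k$ to each fixed point converges in an equivalent Hilbert norm, then $x_k$ converges weakly to a fixed point (demiclosedness and Opial's lemma \cite{bc}).
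\item A square-integrable martingale satisfies $M_n=o(\langle M\rangle_n)+\cO(1)$ a.s., where $\langle M\rangle$ is its predictable quadratic variation \cite[Chapter 12]{wil}.
\end{enumerate}

\subsection{Upper Bounds}
Fix a fixed point $x^*$. Put $u_k=x_k-x^*$, $s_k=Sx_k$, $G(y)=\sum_ig_i(y)P_i$ and $L_k=\E_kA(Y_{k+1})$. The Lyapunov function, corrected by the Poisson solution, is
\[
\Phi_k=\|u_k\|_p^2-2\alpha_k\langle u_k,G(Y_k)s_k\rangle .
\]
Since $S$ is $2$-Lipschitz, $\|s_k\|\le2\|u_k\|$, and so
\begin{equation}\label{eq:equiv}
\big|\Phi_k-\|u_k\|_p^2\big|\le4\alpha_kA(Y_k)\|u_k\|^2 .
\end{equation}

\begin{lemma}\label{lem:one}
Under Assumptions \ref{as:step} and \ref{as:poisson},
\[
\E_k\Phi_{k+1}\le\Phi_k-\tfrac12\alpha_k\|s_k\|^2+\big(162\alpha_k^3L_k^2+4(\alpha_k-\alpha_{k+1})L_k\big)\|u_k\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\bar G=\E_kG(Y_{k+1})$, so $\|\bar G\|\le L_k$. By \eqref{eq:poisson}, $P_{i_k}/p_{i_k}=I+G(Y_k)-\bar G$. Expanding $\|u_{k+1}\|_p^2$ gives
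\begin{align*}
\E_k\Phi_{k+1}-\Phi_k={}&-2\alpha_k\langle u_k,s_k\rangle+\alpha_k^2\|P_{i_k}s_k\|^2/p_{i_k}+2(\alpha_k-\alpha_{k+1})\langle u_k,\bar Gs_k\rangle\\
&+2\alpha_{k+1}\big(\langle u_k,\bar Gs_k\rangle-\langle u_{k+1},\bar Gs_{k+1}\rangle\big).
\end{align*}
The first term is at most $-\alpha_k\|s_k\|^2$ by \eqref{eq:coco}. The second is at most $2\alpha_k^2L_k\|s_k\|\|u_k\|$, and the third is at most $4(\alpha_k-\alpha_{k+1})L_k\|u_k\|^2$. For the fourth, use $\|u_{k+1}-u_k\|\le\alpha_k\|s_k\|$, $\|s_{k+1}-s_k\|\le2\alpha_k\|s_k\|$ and $\|s_{k+1}\|\le6\|u_k\|$. They bound it by $16\alpha_k^2L_k\|s_k\|\|u_k\|$. Finally,
\[
18\alpha_k^2L_k\|s_k\|\|u_k\|\le\tfrac12\alpha_k\|s_k\|^2+162\alpha_k^3L_k^2\|u_k\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(a)]
Let $\Psi_k=\Phi_k+256\alpha_k^3A(Y_k)^3\|u_k\|^2$. Since $4t\le\frac12+256t^3$ for $t\ge0$, \eqref{eq:equiv} gives $\Psi_k\ge\frac12\|u_k\|^2$. Lemma \ref{lem:one} and $\|u_{k+1}\|\le3\|u_k\|$ give $\E_k\Psi_{k+1}\le(1+\delta_k)\Psi_k-\frac12\alpha_k\|s_k\|^2$, where
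\[
\delta_k=324\alpha_k^3L_k^2+8(\alpha_k-\alpha_{k+1})L_k+4608\alpha_k^3\,\E_kA(Y_{k+1})^3 .
\]
We have $\sum\E\delta_k<\infty$. By (F1), a.s.\ $\Psi_k$ converges and $\sum\alpha_k\|s_k\|^2<\infty$. Also $\sum\alpha_k^3A(Y_k)^3<\infty$ a.s., so $\alpha_kA(Y_k)\to0$ and $\|u_k\|_p$ converges. Applying this to a countable dense set of fixed points shows that, a.s., $\|x_k-x^*\|_p$ converges for all fixed points $x^*$ at once.

Next, $\big|\|s_{k+1}\|^2-\|s_k\|^2\big|\le8\alpha_k\|s_k\|^2$ is summable, so $\|s_k\|$ converges. Its limit is $0$ because $\sum\alpha_k=\infty$. Now apply (F2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(a)]
By \eqref{eq:equiv}, $\frac12\|u_k\|^2\le\Phi_k\le\frac32\|u_k\|_p^2$. With $q=1+324\bar A^2\alpha^3$, Lemma \ref{lem:one} gives $\E\Phi_{k+1}\le q\,\E\Phi_k-\frac\alpha2\E\|s_k\|^2$. Divide by $q^{k+1}$ and sum to get $\frac\alpha2\sum_{k<N}\E\|s_k\|^2\le\frac32q^N\|u_0\|_p^2$. The last claim uses $\bar A\ge1$ and $e^{324/512}<2$.
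\end{proof}

\subsection{A Family of Hard Problems}
From now on Assumption \ref{as:finite} holds. Complex spaces are regarded as real Hilbert spaces.

A \emph{design} $(c,D,\nu,\sigma)$ of size $r$ consists of:
\begin{itemize}
\item row vectors $c_1,\dots,c_m\in\C^{1\times r}$, not all zero, with $\sum_ip_ic_i=0$;
\item Hermitian positive definite $r\times r$ matrices $D_1,\dots,D_m$;
\item a number $\nu\in\C\setminus\{0\}$ with $\re\nu\ge|\nu|^2$, and a sign $\sigma\in\{\pm1\}$.
\end{itemize}
A \emph{profile} is a $C^1$ function $\varepsilon:\R\to(0,1/16]$ with $|\varepsilon'|\le\varepsilon^2$. Given a design and a profile, set
\[
\lambda(\ell)=\ii\sigma\varepsilon(\ell)+4\varepsilon(\ell)^2,\qquad\Lambda(a)=\lambda(\log|a|)\,a,\qquad\Lambda(0)=0,\qquad U(\ell)=\int_0^\ell\frac{dt}{\varepsilon(t)} .
\]
Take $\cH_i=\C^r$, and write $x(i)$ for block $i$ of $x$. For a scale $\tau>0$, define
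\begin{equation}\label{eq:S}
Jx=(a,b)=\Big(\sum_ic_iD_i^{-1/2}x(i),\ \sum_iD_i^{1/2}x(i)\Big)\in\C\times\C^r,\qquad Sx=\tau J^*\big(\Lambda(a),\nu b\big).
\end{equation}
The variable $a$ rotates slowly and $b$ is strongly damped. A constant profile gives a linear $S$.

Put $\beta_k=\tau\alpha_k$. The effect of the order is captured by the following sequences, which do not depend on the profile:
\begin{equation}\label{eq:e}
e_0=0,\qquad e_{k+1}=(I-\beta_k\nu D_{i_k})e_k-\beta_k\nu c_{i_k}^*,\qquad Z_n=\sum_{k<n}\beta_kc_{i_k}e_k .
\end{equation}
Along \eqref{eq:alg}, write $(a_k,b_k)=Jx_k$, $\ell_k=\log|a_k|$, $\varepsilon_k=\varepsilon(\ell_k)$ and $d_k=\nu b_k/\Lambda(a_k)-e_k$. The next four lemmas are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:slow}
For each design there are positive constants $\tau_0\le1$, $\varepsilon_*\le1/16$, $R$ and $C$ such that the following hold for $\tau\le\tau_0$, every profile with $\bar\varepsilon=\sup\varepsilon\le\varepsilon_*$, and every sequence of blocks.
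\begin{enumerate}[(a)]
\item The map $T=I-S$ is nonexpansive and fixes $0$, the map $J$ is onto, and $\|Sx\|\ge\tau|\Lambda(a)|/C$. Also $\|I-\beta_k\nu D_i\|<1$ and $\|e_k\|\le R$.
\item If $a_0\ne0$ and $b_0=0$, then $a_k\neq0$ for all $k$, and
\[
|a_{k+1}/a_k-1|\le C\beta_k\bar\varepsilon,\qquad\|d_k\|\le\min\{C\bar\varepsilon,1\},\qquad\|d_{k+1}-d_k\|\le C\beta_k\bar\varepsilon .
\]
Moreover,
\begin{equation}\label{eq:key}
\big|U(\ell_n)-U(\ell_0)-\sigma\im Z_n\big|\le C\sum_{k<n}\beta_k\varepsilon_k .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dep}
Suppose the order is not independent, and let $r$ be as in Theorem \ref{thm:const}. There are a design of size $r$ and $\tau\le\tau_0$ such that, for every constant $\beta_k\equiv\beta\in(0,\tau]$, the ratio $\sigma\im Z_n/n$ converges a.s.\ to a deterministic number $\kappa(\beta)>0$.
\end{lemma}

\begin{lemma}\label{lem:second}
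Let $h,h'$ be centered, let $\gamma\in\C$, and let $\beta_k\in(0,\tau]$ be deterministic and nonincreasing, with $\tau\le1$. Suppose predictable sequences $\rho_k>0$ and $f_k,w_k\in\C$ satisfy
\begin{gather*}
|f_k|+|w_k|\le C_0\rho_k,\qquad|\rho_{k+1}-\rho_k|+|w_{k+1}-w_k|\le C_0\beta_k\rho_k,\\
\big|f_{k+1}-f_k+\beta_k\big(\gamma\rho_k\overline{h'(i_k)}+w_k\big)\big|\le\eta\beta_k\rho_k .
\end{gather*}
Put $B_n=\sum_{k<n}\beta_k^2\rho_k$. There is a martingale with $M_0=0$ and $|M_{k+1}-M_k|\le C\beta_k\rho_k$ such that
\[
\Big|\sum_{k<n}\beta_kh(i_k)f_k+\gamma\Gamma(h,h')B_n-M_n\Big|\le C(\tau+\eta)B_n+C\max_{k\le n}\rho_k .
\]
The constant $C$ depends only on the order and on $h,h',\gamma,C_0$.
\end{lemma}

\begin{lemma}\label{lem:col}
Suppose the order is colored. There are a design of size $1$, $\tau\le\tau_0$ and $\kappa,C'>0$ such that, for all step sizes satisfying Assumption \ref{as:step}, with probability at least $1/2$,
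\begin{equation}\label{eq:good}
\sigma\im Z_n\ge2\kappa\sum_{k<n}\beta_k^2-C'\qquad\text{for all }n .
\end{equation}
\end{lemma}

Besides constant profiles, we use
\begin{equation}\label{eq:profile}
\varepsilon(\ell)=(\varepsilon_*^{-2}+\ell^2)^{-1/2}.
\end{equation}
This is a profile, since $|\varepsilon'|=|\ell|\varepsilon^3\le\varepsilon^2$. For it, $|\Lambda(a)|\ge\varepsilon(\ell)e^\ell$ with $\ell=\log|a|$, and the right side is positive, increasing and unbounded in $\ell$.

\subsection{Lower Bounds in Finite Dimension}
\begin{proof}[Proof of Theorem \ref{thm:const}]
For i.i.d.\ blocks, \eqref{eq:coco} gives the inequality of \cite{ibch,cp},
\begin{equation}\label{eq:iid}
\E\big[\|u_{k+1}\|_p^2\,\big|\,i_0,\dots,i_{k-1}\big]\le\|u_k\|_p^2-\alpha(1-\alpha)\|s_k\|^2 .
\end{equation}
Convergence follows from (F1) and (F2) as above. It passes from $Y_0\sim\mu$ to each initial state, because $\mu$ has full support.

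If the order is not independent, take the design and $\tau$ of Lemma \ref{lem:dep}, and choose $x_0$ with $Jx_0=(1,0)$.

(a) Use the profile \eqref{eq:profile}, which does not depend on $\alpha$. On the event $Sx_k\to0$ we have $\Lambda(a_k)\to0$. Hence $\ell_k\to-\infty$ and $\varepsilon_k\to0$. By \eqref{eq:key}, $U(\ell_n)/n\to\kappa(\tau\alpha)>0$ a.s.\ on this event. But $U(\ell)<0$ for $\ell<0$, so the event has probability zero.

(b) Use a constant profile $\varepsilon\le\varepsilon_*$ with $C\tau\alpha\varepsilon<\kappa(\tau\alpha)$. Then $U(\ell)=\ell/\varepsilon$, and \eqref{eq:key} gives $\liminf\ell_n/n>0$ a.s. Finally, $\|Sx_n\|\ge\tau\varepsilon e^{\ell_n}/C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(b)]
Take the design and $\tau$ of Lemma \ref{lem:col}, the constant profile $\varepsilon=\varepsilon_*N^{-1/3}$, and $Jx_0=(1,0)$. On the event \eqref{eq:good}, for $n\le N$, \eqref{eq:key} gives
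\[
\ell_n\ge\varepsilon\sum_{k<n}(2\kappa\beta_k^2-C\varepsilon\beta_k)-C'\varepsilon\ge-\frac{C^2\varepsilon^3N}{8\kappa}-C' .
\]
The right side depends on neither $N$ nor the step sizes. Now use $\|Sx_n\|\ge\tau\varepsilon e^{\ell_n}/C$, and normalize $x_0$ by linearity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(c)]
Take the design and $\tau$ of Lemma \ref{lem:col}, with the profile \eqref{eq:profile}. For $\ell>0$ we have $U(\ell)\le\ell/\varepsilon(\ell)\le\varepsilon(\ell)^{-2}$. Let $B_n=\sum_{k<n}\beta_k^2$. Since $\xi<1/4$, $\beta_n^2B_n\to\infty$. So we can take $b_0=0$ and $|a_0|$ large enough that
\[
V_n:=U(\ell_0)-C'+\kappa B_n\ge\big(C/(\kappa\beta_n)\big)^2\qquad\text{for all }n .
\]
We show by induction that $U(\ell_n)\ge V_n$ on the event \eqref{eq:good}. If this holds for all $k<n$, then $C\varepsilon_k\le CV_k^{-1/2}\le\kappa\beta_k$ for those $k$. Then \eqref{eq:key} gives $U(\ell_n)\ge U(\ell_0)+2\kappa B_n-C'-\kappa B_n=V_n$. Hence $\ell_n\to\infty$ and $\|Sx_n\|\to\infty$.
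\end{proof}

\subsection{Necessity of Cube Summability}
\begin{proof}[Proof of Theorem \ref{thm:dim}(b)]
If $\sum\alpha_k<\infty$, take $T=I/2$ and $x_0\ne0$. Each block is multiplied by a subproduct of $\prod_k(1-\alpha_k/2)>0$, so the iterates stay away from the only fixed point $0$.

Now let $\sum\alpha_k^3=\infty$. We run countably many rotations to keep the residual large, and feed a norm of that residual into one extra coordinate per block.

\emph{Step 1: the problem.} Since $\Gamma\ne0$, there are real centered $h,h'$ with $\Gamma(h,h')\ne0$. Use the design of size $1$ with $c_i=h'(i)$ and $D_i=\nu=\sigma=1$. Then $e_k$ and $Z_n$ are real. With $R$ from Lemma \ref{lem:slow}, put $K=R+2$ and $\theta=(K^2+1)^{-1/2}$. The parameters $\tau\le\tau_0$ and $\bar\varepsilon\le\varepsilon_*$ will be chosen small. The constants in $\cO(\cdot)$ below do not depend on them, on the step sizes, or on $x_0$.

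For $j\ge1$ let $\varepsilon^{(j)}=2^{-j}\bar\varepsilon$ and $\lambda_j=\ii\varepsilon^{(j)}+4(\varepsilon^{(j)})^2$, and let $\Lambda=\mathrm{diag}(\lambda_j)$ on $\ell^2(\C)$. Take $\cH_i=\ell^2(\C)\oplus\R$, with $x(i)=(v(i),y(i))$. Define
\[
a=\sum_ih'(i)v(i),\qquad b=\sum_iv(i),\qquad\varphi=\|K\Lambda a+b\|,\qquad f=\sum_iy(i)+\theta\varphi,
\]
and $(Sx)(i)=\tau\big(h'(i)\Lambda a+b,\ f\big)$. Clearly $S0=0$. Let $\Delta$ denote differences between two points, and put $X^2=\|\Lambda\Delta a\|^2+\|\Delta b\|^2$. Since $\re\lambda_j\ge|\lambda_j|^2$ and $\theta|\Delta\varphi|\le X$,
\[
\langle\Delta(Sx),\Delta x\rangle\ge\tau\big(X^2+\Delta f(\Delta f-\theta\Delta\varphi)\big)\ge\tfrac\tau2\big(X^2+(\Delta f)^2\big).
\]
Also $\|\Delta(Sx)\|^2=\cO(\tau^2)(X^2+(\Delta f)^2)$. Thus \eqref{eq:coco} holds for small $\tau$.

Start from $y=0$, $b_0=0$, and a vector $a_0\in\ell^2$ with positive entries, to be chosen in Step 3. This is possible because $J$ is onto in each coordinate.

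\emph{Step 2: the drift.} Coordinate $j$ of $v$ follows \eqref{eq:S} with the constant profile $\varepsilon^{(j)}$. So Lemma \ref{lem:slow} applies to it, and $b_{k,j}=\lambda_ja_{k,j}(e_k+d_{k,j})$. Since $K+e_k\ge2$, we can write
\[
\varphi_k=(K+e_k)\rho_k,\qquad\rho_k=\Big\|\Big(\lambda_ja_{k,j}\Big(1+\frac{d_{k,j}}{K+e_k}\Big)\Big)_{j\ge1}\Big\| .
\]
By Lemma \ref{lem:slow}(b) and $e_{k+1}-e_k=\cO(\beta_k)$, each entry inside this norm changes in one step by a factor $1+\cO(\bar\varepsilon\beta_k)$. Hence
\begin{equation}\label{eq:rho}
\rho_{k+1}-\rho_k=\cO(\bar\varepsilon\beta_k\rho_k),\qquad\rho_k\ge\tfrac12\varepsilon^{(j)}|a_{k,j}|\quad\text{for all }j .
\end{equation}
We have $f_{k+1}-f_k=-\beta_kf_k+\theta(\varphi_{k+1}-\varphi_k)$ and $e_{k+1}-e_k=-\beta_k(h'(i_k)+e_k)$. Therefore
\[
f_{k+1}-f_k=-\beta_k\big(\theta\rho_kh'(i_k)+w_k\big)+\cO(\bar\varepsilon\beta_k\rho_k),\qquad w_k=f_k+\theta\rho_ke_k .
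\]
In particular $|f_{k+1}|\le(1-\beta_k)|f_k|+C_1\beta_k\rho_k$ for a constant $C_1\ge1$. For small $\bar\varepsilon$, \eqref{eq:rho} gives $\rho_{k+1}\ge(1-\beta_k/2)\rho_k$. As $f_0=\theta K\rho_0\le\rho_0$, induction gives $|f_k|\le2C_1\rho_k$. It follows that $w_k=\cO(\rho_k)$ and $w_{k+1}-w_k=\cO(\beta_k\rho_k)$.

So Lemma \ref{lem:second} applies with $\gamma=\theta$ and $\eta=\cO(\bar\varepsilon)$. The bounded linear functional $F(x)=\sum_ih(i)y(i)$ satisfies $F(x_n)=-\sum_{k<n}\beta_kh(i_k)f_k$. Fixing $\tau$ and $\bar\varepsilon$ small enough, we obtain
\begin{equation}\label{eq:F}
|F(x_n)|\ge\tfrac12\theta|\Gamma(h,h')|B_n-|M_n|-C\max_{k\le n}\rho_k,\qquad B_n=\sum_{k<n}\beta_k^2\rho_k .
\end{equation}

\emph{Step 3: the starting point.} Let $t_k=\sum_{l<k}\beta_l$, which tends to infinity, and let $I_j=\{k:4^{j-1}\le t_k<4^j\}$. Since $\beta_k\le1$, we have $4^j/2\le\sum_{k\in I_j}\beta_k\le4^j$. Put $q_j=2^{-j}\sum_{k\in I_j}\beta_k^2$. Then $q_j\ge2^{j-1}\min_{I_j}\beta_k$, and monotonicity gives
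\[
\sum_{k\in I_{j+1}}\beta_k^3\le4^{j+1}\min_{I_j}\beta_k^2\le16q_j^2 .
\]
Hence $\sum q_j^2=\infty$, and there is a positive $a_0\in\ell^2$ with $\sum_ja_{0,j}q_j=\infty$. For example, take $a_{0,j}=q_j/\sum_{l\le j}q_l^2$.

Since $Z_n$ is real, \eqref{eq:key} gives $|a_{k,j}|\ge a_{0,j}\exp(-C(\varepsilon^{(j)})^2t_k)\ge e^{-C}a_{0,j}$ for $k\in I_j$. By \eqref{eq:rho}, on every sample path,
\[
\lim_nB_n\ge\tfrac12e^{-C}\bar\varepsilon\sum_ja_{0,j}q_j=\infty .
\]

\emph{Step 4: conclusion.} On the event $\sup_k\|x_k\|<\infty$, the sequence $\rho_k\le\varphi_k/2$ is bounded. There $\langle M\rangle_n\le C^2(\sup_k\rho_k)B_n$, so $M_n=o(B_n)$ a.s.\ by (F3). Then \eqref{eq:F} gives $|F(x_n)|\to\infty$, contradicting boundedness. So this event has probability zero.
\end{proof}

\section{Proof of the Main Lemmas}\label{app:lemmas}
We use the following form of the Poisson decomposition. If $\mu(\phi)=0$ and $v_k$ is predictable, then substituting $\phi=\hat\phi-Q\hat\phi$ gives
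\begin{equation}\label{eq:parts}
\sum_{k<n}\phi(Y_k)v_k=\sum_{k<n}Q\hat\phi(Y_k)(v_{k+1}-v_k)+\hat\phi(Y_0)v_0-\hat\phi(Y_n)v_n+M_n .
\end{equation}
Here $M_n=\sum_{k<n}(\hat\phi(Y_{k+1})-Q\hat\phi(Y_k))v_{k+1}$ is a martingale. It is square integrable because there are finitely many paths of each length.

\subsection{Proof of Lemma \ref{lem:slow}}
(a) Since $\varepsilon\le1/16$, we have $|\lambda'|\le2\varepsilon^2$. At $a\ne0$, the derivative of $\Lambda$ in direction $v$ is $v'=\lambda v+\lambda'a\re(v/a)$. Thus
\[
\re(\bar vv')\ge2\varepsilon^2|v|^2,\qquad|v'|^2\le(\varepsilon+6\varepsilon^2)^2|v|^2\le2\varepsilon^2|v|^2 .
\]
Integrating along a segment and using Jensen's inequality gives
\[
\re\big[\overline{(a-a')}(\Lambda(a)-\Lambda(a'))\big]\ge|\Lambda(a)-\Lambda(a')|^2 .
\]
Segments through $0$ are covered by continuity. The map $b\mapsto\nu b$ satisfies the same inequality. Hence $\langle Sx-Sx',x-x'\rangle\ge\|Sx-Sx'\|^2/(\tau\|J\|^2)$, and \eqref{eq:coco} holds once $\tau\|J\|^2\le2$.

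If $J^*(a,b)=0$, then $c_i^*a+D_ib=0$ for all $i$. Averaging with weights $p_i$ gives $b=0$, and then $a=0$. So $J^*$ is injective. This shows that $J$ is onto and gives the lower bound on $\|Sx\|$.

Take $\tau_0\max_i\|D_i\|\le1$. For an eigenvalue $t$ of $D_i$ and $\beta\le\tau_0$, we have $|1-\beta\nu t|^2\le1-\beta t\re\nu$. Hence $\|I-\beta\nu D_i\|\le1-\delta\beta$ for some $\delta>0$ depending only on the design. Since $|\nu|\le1$, induction gives $\|e_k\|\le R:=\max_i\|c_i\|/\delta$.

(b) Let $z_k=e_k+d_k=\nu b_k/\Lambda(a_k)$ and $i=i_k$. From \eqref{eq:alg} and \eqref{eq:S},
\begin{align}
a_{k+1}/a_k&=1-\beta_k\lambda(\ell_k)\big(c_iD_i^{-1}c_i^*+c_iz_k\big),\label{eq:a}\\
z_{k+1}&=\frac{\Lambda(a_k)}{\Lambda(a_{k+1})}\big[(I-\beta_k\nu D_i)z_k-\beta_k\nu c_i^*\big].\label{eq:z}
\end{align}
Suppose $a_k\ne0$ and $\|d_k\|\le1$, which is true for $k=0$. All constants below depend only on the design. By \eqref{eq:a}, $a_{k+1}/a_k=1+\cO(\beta_k\varepsilon_k)$. For small $\varepsilon_*$ it follows that $a_{k+1}\ne0$ and $\ell_{k+1}-\ell_k=\cO(\beta_k\varepsilon_k)$. Since $|\lambda'/\lambda|\le1$, the ratio in \eqref{eq:z} is $1+\cO(\beta_k\varepsilon_k)$. Subtracting \eqref{eq:e} gives
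\begin{equation}\label{eq:d}
d_{k+1}=(I-\beta_k\nu D_i)d_k+\cO(\beta_k\varepsilon_k),\qquad\|d_{k+1}\|\le(1-\delta\beta_k)\|d_k\|+C_1\beta_k\varepsilon_k .
\end{equation}
Take $\varepsilon_*\le\delta/C_1$. By induction, $\|d_k\|\le C_1\bar\varepsilon/\delta\le1$ for all $k$. The first three bounds in (b) follow.

The number $c_iD_i^{-1}c_i^*$ is real. Taking the real part of the logarithm in \eqref{eq:a} therefore gives
\[
\ell_{k+1}-\ell_k=\sigma\beta_k\varepsilon_k\im(c_iz_k)+\cO(\beta_k\varepsilon_k^2).
\]
Since $U'=1/\varepsilon$ and $|U''|\le1$,
\[
U(\ell_{k+1})-U(\ell_k)=\sigma\beta_k\im(c_ie_k)+\cO\big(\beta_k\|d_k\|+\beta_k\varepsilon_k\big).
\]
Summing \eqref{eq:d}, with $d_0=0$, gives $\delta\sum_{k<n}\beta_k\|d_k\|\le C_1\sum_{k<n}\beta_k\varepsilon_k$. This proves \eqref{eq:key}. \qed

\subsection{Proof of Lemma \ref{lem:dep}}
\emph{Step 1: the limit is a rational function.} Fix $c$ and $D$. Put $\omega=\beta\nu$ and $W_i=I-\omega D_i$. Whenever $\max_i\|W_i\|<1$, the equation
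\[
v(y)=c_{\iota(y)}+(Qv)(y)\,W_{\iota(y)}
\]
has a unique solution $v:\cY\to\C^{1\times r}$, by contraction. Together with \eqref{eq:e}, it gives
\[
c_{i_k}e_k=v(Y_k)e_k-Qv(Y_k)e_{k+1}-\omega\,Qv(Y_k)c_{i_k}^* .
\]
The first two terms sum to a bounded quantity plus a martingale with bounded increments. By the ergodic theorem for finite irreducible chains, a.s.
\begin{equation}\label{eq:psi}
\frac{Z_n}{\beta n}\to\psi(\omega):=-\omega\,\mu\big((Qv)c_\iota^*\big)=-\omega\sum_{n\ge1}\E_\mu\big[c_{i_n}W_{i_{n-1}}\cdots W_{i_1}c_{i_0}^*\big].
\end{equation}
By Cramer's rule, $\psi$ is a rational function of $\omega$.

Take $\nu=1$ for the moment. Then $\|e_{k+1}-e_k\|=\cO(\beta)$, so \eqref{eq:parts}, applied to each entry of $c$, shows that $\psi(\beta)=\cO(\beta)$ as $\beta\downarrow0$. Hence either $\psi\equiv0$, or $\psi(\omega)=\gamma\omega^j+\cO(|\omega|^{j+1})$ near $0$, with $j\ge1$ and $\gamma\ne0$. In the second case, choose an admissible $\nu$ with $\im(\gamma\nu^j)\ne0$, and let $\sigma$ be the sign of this number. For small $\tau$ we get $\kappa(\beta)=\sigma\beta\im\psi(\beta\nu)>0$ for all $\beta\in(0,\tau]$. It remains to choose $c$ and $D$ with $\psi\not\equiv0$.

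\emph{Step 2: detecting the dependence.} There are real functions $\chi_0,\dots,\chi_r$ on $[m]$ with
\[
\E_\mu\prod_{l=0}^r\chi_l(i_l)-\prod_{l=0}^r\E_\mu\chi_l(i_l)\ne0 .
\]
This expression is multilinear. By stationarity and the minimality of $r$, it vanishes when $\chi_0$ or $\chi_r$ is constant. So we may take both centered, and then $\E_\mu\prod_l\chi_l(i_l)\ne0$.

Let $E_i$ be the symmetric $r\times r$ matrix with $\chi_l(i)$ in positions $(l,l+1)$ and $(l+1,l)$ for $1\le l<r$, and zeros elsewhere. The $(r,1)$ entry of $E_{i_{r-1}}\cdots E_{i_1}$ is $\prod_{l=1}^{r-1}\chi_l(i_l)$. On centered families of row vectors, consider the sesquilinear form
\[
\mathcal B(c,c')=\E_\mu\big[c_{i_r}E_{i_{r-1}}\cdots E_{i_1}(c'_{i_0})^*\big].
\]
It is nonzero at $c_i=(0,\dots,0,\chi_r(i))$ and $c'_i=(\chi_0(i),0,\dots,0)$. By complex polarization, $\mathcal B(c,c)\ne0$ for some centered $c$.

Take this $c$ and $D_i=I+tE_i$, with $t>0$ small. At $\omega=1$ we have $W_i=-tE_i$, so \eqref{eq:psi} expresses $\psi(1)$ as a convergent power series in $t$. The coefficient of $t^{r-1}$ is $\pm\mathcal B(c,c)\ne0$. Thus $\psi(1)\ne0$ for all small $t>0$. \qed

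\subsection{Proof of Lemma \ref{lem:second}}
Put $\rho^*=\max_{k\le n}\rho_k$. Apply \eqref{eq:parts} with $\phi=h$ and $v_k=\beta_kf_k$. Here
\[
v_{k+1}-v_k=-\beta_k^2\big(\gamma\rho_k\overline{h'(i_k)}+w_k\big)+\cO(\eta\beta_k^2\rho_k)+(\beta_{k+1}-\beta_k)f_{k+1}.
\]
By monotonicity of $\beta_k$, the last term contributes $\cO(\rho^*)$ in total. So, up to a martingale and an error $\cO(\eta B_n+\rho^*)$, the sum $\sum_{k<n}\beta_kh(i_k)f_k$ equals
\[
-\gamma\Gamma(h,h')B_n-\gamma\sum_{k<n}\phi_1(Y_k)\beta_k^2\rho_k-\sum_{k<n}\phi_2(Y_k)\beta_k^2w_k,
\]
where $\phi_1=(Q\hat h)\overline{h'}-\Gamma(h,h')$ and $\phi_2=Q\hat h$. Both functions have mean zero under $\mu$. Apply \eqref{eq:parts} to each of the two sums. The weights $\beta_k^2\rho_k$ and $\beta_k^2w_k$ are $\cO(\rho^*)$ and have total variation $\cO(\tau B_n+\rho^*)$ up to time $n$. Thus each sum is a martingale plus $\cO(\tau B_n+\rho^*)$. All three martingales have increments $\cO(\beta_{k+1}\rho_{k+1})=\cO(\beta_k\rho_k)$. \qed

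\subsection{Proof of Lemma \ref{lem:col}}
By complex polarization, there is a centered $h$ with $\Gamma(h,h)\ne0$. Take $c_i=h(i)$ and $D_i=1$, and choose $\nu,\sigma$ such that $4\kappa:=-\sigma\im(\nu\Gamma(h,h))>0$. Lemma \ref{lem:second} applies with $h'=h$, $\gamma=\nu$, $\rho_k=1$, $f_k=e_k$, $w_k=\nu e_k$ and $\eta=0$. For small $\tau$ it gives
\[
\sigma\im Z_n\ge3\kappa B_n-C+M_n,\qquad B_n=\sum_{k<n}\beta_k^2,
\]
where $M$ is now a real martingale with increments at most $C\beta_k$ in absolute value. Let $t=2\kappa/C^2$. By Hoeffding's lemma, $\exp(-t(M_n+\kappa B_n))$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, it stays below $2$ forever with probability at least $1/2$. On that event, \eqref{eq:good} holds with $C'=C+t^{-1}\log2$. \qed

\section{Proof of Technical Results in Sections \ref{sec:sweeps} and \ref{sec:walk}}\label{app:apps}
\begin{proof}[Proof of Proposition \ref{prop:sweeps}]
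(a) Let $h\ne0$ be real and centered. It sums to zero over each full word or sweep, so $\sum_{k<n}h(i_k)$ is uniformly bounded. By \eqref{eq:parts} with $v_k=1$, the martingale with increments $\hat h(Y_{k+1})-Q\hat h(Y_k)$ is uniformly bounded. Under $\mu$ its variance at time $n$ is $n\big(\mu(\hat h^2)-\mu((Q\hat h)^2)\big)$, so this difference is zero. Substituting $\hat h=h+Q\hat h$ gives
\[
\Gamma(h,h)=-\tfrac12\mu(h^2)\ne0 .
\]
Under $\mu$, the event $i_0=i_1$ has probability $0$ for the cyclic order and $1/m^2$ for reshuffling. Independence would give $1/m$, so $r=1$ in both cases.

(b) Take $Y_k=k$ and $g_i(k)=-\sum_{l<k}(m\mathbf 1\{i_l=i\}-1)$. This solves \eqref{eq:poisson}, and $|g_i|\le m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:walk}]
The rows of $Q$ are equal exactly when $i_0$ and $i_1$ are independent under $\mu$, and then the order is independent. Otherwise $r=1$, and it remains to show that the order is colored.

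Suppose $\Gamma\equiv0$. Since $\cY=[m]$, the function $Q\hat h$ is itself a centered function on $[m]$. Taking $h'=Q\hat h$ gives $Q\hat h=0$. The map $h\mapsto\hat h$ is a bijection of the centered functions, so $Q$ annihilates all of them. Then every row of $Q$ equals $\mu$, a contradiction. Theorems \ref{thm:dim}--\ref{thm:rate} now give the claims.
\end{proof}

\end{document}
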